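# Sharp Weight Conditions for Hybrid Sequential Feedback Optimization without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies hybrid sequential feedback optimization of contractive plants with measured state. The method mixes a linearized sensitivity with a recursive least-squares estimate, which receives weight $\lambda_k$. Its existing convergence theorem assumes summable weights, persistent excitation and a spectral small-gain condition. Under the spectral condition, we prove that the error bound of that theorem holds for all admissible problems, constant tunings and bounded probing signals if and only if $k\lambda_k\to0$. Excitation is not needed, and summability is neither necessary nor sufficient. We then replace the spectral condition by an explicit step-size bound and allow smooth nonconvex costs. Without probing, any nonincreasing square-summable weights give exact convergence to the stationary set. For weights $k^{-\gamma}$, probing bounded by $k^{-\beta}$ with $\beta>0$, and costs whose stationary values contain no interval, exact convergence holds if $\gamma>\max\{1/2,1-\beta\}$ and can fail if $\gamma<\max\{1/2,1-\beta\}$.

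## I. Introduction

Feedback optimization steers a plant to an efficient steady state by running a gradient method on live measurements. The controller needs the sensitivity of the steady-state output to the input. When this sensitivity is exact and the controller is slow enough, convergence is well understood [5], [6].

For large nonlinear plants, such as wind farms, the sensitivity has to be approximated. Sequential feedback optimization (SFO) obtains it by linearizing the model at the current state [2]. Recursive least squares (RLS) learns it from input and output increments, with a probing signal that keeps the data informative [3]. Gray-box methods blend approximate sensitivities with zeroth-order gradient estimates [4].

Huang and Grammatico [1] combine the first two approaches. Their hybrid scheme, H-SFO-RLS, gives weight $\lambda_k$ to the RLS gradient and $1-\lambda_k$ to the SFO gradient. Their Theorem 1 states that the input approaches a neighborhood of the optimum. It assumes a cost that is strongly convex in the input, a spectral condition, summable weights and a rank condition on the input increments.

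The proof in [1] relies on a bounded RLS estimate. However, the rank condition allows arbitrarily weak excitation in some directions. The covariance then winds up, and the estimate can be unbounded. We determine how fast the weights must decay to make this growth harmless, for the unmodified algorithm.

There are two contributions. First, in the setting of [1], the condition $k\lambda_k\to0$ is necessary and sufficient for the bound of [1] to hold on all instances (Theorem 1). Sufficiency uses no excitation. Necessity holds even under the rank condition, so the RLS part of [1, Theorem 1] is false for some summable weights. It is true for nonincreasing summable weights, since these satisfy $k\lambda_k\to0$.

Second, for step sizes below an explicit bound, we drop convexity and the spectral condition (Theorem 2). With $\omega_t$ the probing signal, the weight condition becomes
$$\lambda_k^2\sum_{t\le k}\big(1+t\|\omega_t\|^2\big)\to0 .$$
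For vanishing probing, it gives exact convergence to the stationary set if the stationary values contain no interval, or if the weights and probing are square-summable. A converse shows that the resulting decay exponents cannot be lowered.

## II. Problem Formulation

As in the analysis of [1], the output is the state:
$$x_{k+1}=f(x_k,u_k),\qquad y_k=x_k\in\mathbb R^n .$$
The input lies in a convex compact set $\mathcal U\subset\mathbb R^p$. Let $h(u)$ be the fixed point of $f(\cdot,u)$. The goal is
$$\min_{u\in\mathcal U}\ \Phi(u):=J(u,h(u)). \tag{1}$$
Norms are Euclidean or induced. Lipschitz constants of functions of $(x,u)$ refer to the distance $\|x-x'\|+\|u-u'\|$.

**Assumption 1.** The map $f$ is continuously differentiable, and:

1. $f(\cdot,u)$ is a contraction with factor $\rho_f\in(0,1)$ for every $u$.
2. $\|\nabla_uf\|\le G_u^f$ with $G_u^f>0$, and $\nabla_xf$, $\nabla_uf$ are Lipschitz with constants $L_{f,x}$, $L_{f,u}$.
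3. $\|\nabla h\|\le L_h$ on $\mathcal U$, with $L_h>0$.

**Assumption 2.** The cost $J$ is continuously differentiable, and:

1. $\nabla_uJ$, $\nabla_yJ$ are bounded by $G_u^J$, $G_y^J$ and Lipschitz with constants $L_{J,u}$, $L_{J,y}$.
2. $\nabla_uJ(\cdot,y)$ is $\mu_J$-strongly monotone for every $y$, with $\mu_J>0$.

The linearized sensitivity and the SFO gradient are
$$H_{\rm lin}:=(I-\nabla_xf)^{-1}\nabla_uf,\qquad D(x,u):=\nabla_uJ(u,x)+H_{\rm lin}(x,u)^\top\nabla_yJ(u,x).$$
Thus $\nabla h(u)=H_{\rm lin}(h(u),u)$ and $\nabla\Phi(u)=D(h(u),u)$. The Neumann series gives
$$\|H_{\rm lin}\|\le\Gamma:=\frac{G_u^f}{1-\rho_f},\qquad \|D\|\le\bar G:=G_u^J+\Gamma G_y^J .$$
In particular, $L_h=\Gamma$ is always admissible. By [2, Lemma 3.2], $H_{\rm lin}$ is Lipschitz with constant
$$C_h:=\frac{(1-\rho_f)L_{f,u}+G_u^fL_{f,x}}{(1-\rho_f)^2}.$$

Let $L_d$ be a Lipschitz constant of $D$ in $x$, and let $L_\Phi>0$ be one of $\nabla\Phi$. One may take $L_d=L_{J,u}+\Gamma L_{J,y}+G_y^JC_h$ and $L_\Phi=(1+L_h)L_d$.

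We consider two conditions on the step size $\alpha>0$. The first is the spectral condition of [1], [2]:
$$\rho(M)<1,\qquad M:=\begin{bmatrix}\sqrt{1-2\alpha\mu_J+\alpha^2L_{J,u}^2}+\alpha C_1&\alpha C_2\\ G_u^f&\rho_f\end{bmatrix}, \tag{2}$$
where $C_1:=L_hL_{J,y}+G_y^JC_h(1+L_h)$ and $C_2:=L_{J,u}+L_hL_{J,y}$. The second is
$$\alpha\Big(\frac{L_\Phi}{2}+\frac{L_dL_h}{1-\rho_f}\Big)<1. \tag{3}$$
Condition (2) restricts the problem as well as the step size. Condition (3) holds for all small $\alpha$ and does not involve Assumption 2.2.

Finally, let $R(u):=\|u-\mathrm{proj}_{\mathcal U}(u-\alpha\nabla\Phi(u))\|$. Its zero set $\mathcal S\subset\mathcal U$ is the stationary set of (1).

## III. The Hybrid SFO Scheme

Write $\Delta u_k:=u_k-u_{k-1}$ with $\Delta u_0:=0$, $\Delta x_k:=x_k-x_{k-1}$, and $U_k:=\Delta u_k^\top\otimes I_n$. The RLS estimate is $H_k$, and $\hat h_k:=\mathrm{vec}(H_k)$.

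**Algorithm 1 (H-SFO-RLS [1]).** Fix weights $\lambda_k\in[0,1]$, a bounded probing signal $(\omega_k)$, constant matrices $\Sigma_0,\Sigma_p,\Sigma_m\succ0$, and initial values $x_0$, $u_0\in\mathcal U$, $H_0$. At each time $k\ge0$:

1. Measure $x_k$. If $k\ge1$, compute
$$\begin{aligned}
\nu_k&=\Delta x_k-H_{k-1}\Delta u_{k-1},& S_k&=\Sigma_m+U_{k-1}\Sigma_{k-1}U_{k-1}^\top,\\
K_k&=\Sigma_{k-1}U_{k-1}^\top S_k^{-1},& \hat h_k&=\hat h_{k-1}+K_k\nu_k,\\
\Sigma_k&=(I-K_kU_{k-1})\Sigma_{k-1}+\Sigma_p.
\end{aligned} \tag{4}$$
2. Form the weighted correction $b_k=\lambda_k\big(H_k-H_{\rm lin}(x_k,u_k)\big)^\top\nabla_yJ(u_k,x_k)$.
3. Set
$$u_{k+1}=\mathrm{proj}_{\mathcal U}\big(u_k-\alpha(D(x_k,u_k)+b_k)+\omega_k\big). \tag{5}$$

The excitation assumption of [1], [3] asks for a $T$ such that
$$\mathrm{rank}(\Delta u_t,\dots,\Delta u_{t+T})=p\quad\text{for all }t>0. \tag{6}$$
None of our convergence results uses (6). The probing enters only through
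$$\bar\omega:=\limsup_{k\to\infty}\|\omega_k\|,\qquad B_k:=\sum_{t=0}^k\big(1+t\|\omega_t\|^2\big).$$

*Relation to existing methods.* The closest result is [1, Theorem 1], whose comparison system we reuse. The analysis in [3] treats a static plant and postulates independent regression noises. Here the regression residual is generated by the plant's own transient.

Covariance windup and bursting are classical [7], [8]. So is the idea of controlling prediction errors instead of parameter errors [9]. Lyapunov functions that add the tracking error to the cost appear in [5]. Trust-region theory likewise tolerates slowly growing model matrices [10]. Our counterexamples fit a cost to a prescribed trajectory, as in [11].

What we add is a closed-loop growth bound for (4) that needs no excitation, together with converses for prescribed weight sequences.

## IV. Convergence Analysis

### A. Auxiliary lemmas

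Throughout, $C$ denotes a finite constant that is independent of time and may change between occurrences. Put
$$e_k:=\|x_k-h(u_k)\|,\qquad \tilde\nu_k:=(\nu_k^\top S_k^{-1}\nu_k)^{1/2},\qquad \tau_k:=k+\tau_0,$$
where $\tau_0\ge1$ satisfies $\Sigma_0\preceq\tau_0\Sigma_p$.

The first lemma concerns the estimator alone and holds for arbitrary data.

**Lemma 1.** Recursion (4) satisfies, for all $N\ge1$ and $k\ge0$,
$$\|H_N\|^2\le C\Big(1+\sum_{t=1}^N\tau_t\|\Delta x_t\|^2\Big), \tag{7}$$
$$\sum_{t=1}^Nq_t\tilde\nu_t^2\le C\Big(1+\sum_{t=1}^Nq_t\|\Delta x_t\|^2\Big)\quad\text{for } q_t\equiv1\text{ and for }q_t=\tau_t, \tag{8}$$
$$\|H_k\Delta u_{k+1}\|\le\|\Delta x_{k+2}\|+C\tilde\nu_{k+2}+C\sqrt{\tau_k}\,\|\Delta u_{k+1}\|(\tilde\nu_{k+1}+\tilde\nu_{k+2}). \tag{9}$$

The proof is in Appendix B. Inequality (9) controls $H_k$ along the step actually taken, even when $\|H_k\|$ is large. This is the only direction that enters the following descent inequality.

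**Lemma 2.** Let Assumptions 1 and 2.1 and condition (3) hold, and put $\xi_k:=b_k-\omega_k/\alpha$. There are $\kappa,c>0$, depending only on $\alpha,L_\Phi,L_d,L_h,\rho_f$, such that $W_k:=\Phi(u_k)+\kappa e_k^2$ is bounded and
$$W_{k+1}\le W_k-c\big(\|\Delta u_{k+1}\|^2+e_k^2\big)-\langle\xi_k,\Delta u_{k+1}\rangle. \tag{10}$$

Together, these lemmas bound the estimate in closed loop.

**Lemma 3.** Let Assumptions 1 and 2.1 hold.

(i) For all weights and step sizes, $\|H_k\|=O(k)$.

(ii) If (3) holds and $k\lambda_k^2\to0$, then $\|H_k\|^2=O(B_k)$.

(iii) If, in addition to the hypotheses of (ii), $\sum_k(\lambda_k^2+\|\omega_k\|^2)<\infty$, then $\sum_k(\|\Delta u_k\|^2+e_k^2)<\infty$.

Lemmas 2 and 3 are proved in Appendix C.

### B. Main convergence results

We begin with the setting of [1]. Let $u^*$ be a minimizer of (1).

**Theorem 1.** Fix weights $\lambda_k\in[0,1]$.

(a) Suppose that $k\lambda_k\to0$, and let Assumptions 1–2 and condition (2) hold. For every tuning, initialization and bounded probing signal,
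$$\limsup_{k\to\infty}\|u_k-u^*\|\le\frac{\alpha G_y^JC_hL_h(\alpha\bar G+\bar\omega)+(1-\rho_f)\bar\omega}{(1-\rho_f)(1-\rho(M))}. \tag{11}$$
If (2) holds with $L_h=\Gamma$, then for that matrix $M$,
$$\limsup_{k\to\infty}\|u_k-u^*\|\le\frac{\bar\omega}{1-\rho(M)}. \tag{12}$$

(b) Suppose that $\limsup k\lambda_k>0$, and let $\omega^\circ\in(0,1]$. There is an instance with a linear plant and $\sup_k\|\omega_k\|\le\omega^\circ$ that satisfies Assumptions 1–2, (2) and (6), and for which
$$\limsup_{k\to\infty}\|u_k-u^*\|\ge1,$$
while the right side of (11) is at most $10\,\omega^\circ$. If $\limsup k\lambda_k=\infty$, all tuning matrices can be identities.

Part (a) is proved in Appendix D and part (b) in Appendix F. Bound (11) is the bound of [1], now obtained without excitation or summability. Bound (12) has no error floor: it is zero when the probing vanishes.

For summable weights to which (b) applies, take $\lambda_k=k^{-1/2}$ when $k$ is a power of $4$, and $\lambda_k=0$ otherwise. With $\omega^\circ<1/10$, the resulting instance contradicts Lemma 4(i) and the RLS part of Theorem 1 in [1]. The step that fails there is the passage from (6) to a uniform lower bound on the windowed Gramian.

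The second theorem covers nonconvex costs and allows slower decay when the probing fades.

**Theorem 2.** Fix weights $\lambda_k\in[0,1]$.

(a) Let Assumptions 1 and 2.1 and condition (3) hold, and suppose that
$$\lambda_k^2B_k\to0. \tag{13}$$
Then, with $K$ depending only on $\alpha,L_\Phi,L_d,L_h,\rho_f$,
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\big(R(u_k)^2+e_k^2\big)\le K\bar\omega^2. \tag{14}$$
Moreover, $\mathrm{dist}(u_k,\mathcal S)\to0$ and $e_k\to0$ if either of the following holds:

- $\sum_k(\lambda_k^2+\|\omega_k\|^2)<\infty$;
- $\omega_k\to0$ and $\Phi(\mathcal S)$ has empty interior.

(b) Let $\Omega_k\ge0$ be nonincreasing, possibly identically zero, and suppose that
$$\limsup_{k\to\infty}\lambda_k\big(\sqrt k+k\Omega_k\big)=\infty. \tag{15}$$
There is an instance with a linear plant, a nonconvex cost and identity tuning matrices that satisfies Assumptions 1 and 2.1 and condition (3), in which $\mathcal S$ is countable, $\|\omega_k\|\le\Omega_k$ and $\omega_k\to0$, and yet $\mathrm{dist}(u_k,\mathcal S)\ge1$ infinitely often.

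Part (a) is proved in Appendix E and part (b) in Appendix F.

*Remark.* The proofs of (11), (12), (14) and of the second case of Theorem 2(a) use the weights only to obtain $b_k\to0$. For a bounded correction gradient, these conclusions therefore need only $\lambda_k\to0$. This covers the extremum seeking variant of [1], whose correction is bounded by [1, Lemma 4(ii)]. It also covers RLS with a clipped estimate.

## V. Consequences for Weight Schedules

The wind farm study in [1] uses $\lambda_k=1/(1+(k/200)^\gamma)$, for which summability requires $\gamma>1$. If $\|\omega_k\|\le(k+1)^{-\beta}$, then $B_k=O(k+k^{2-2\beta})$. Under Assumptions 1 and 2.1, the theorems give the following for this schedule.

| Probing | Further hypotheses | Conclusion | Holds if | Can fail if |
|---|---|---|---|---|
| Bounded | Assumption 2.2 and (2) | Bound (11) | $\gamma>1$ | $\gamma\le1$ |
| At most $(k+1)^{-\beta}$, $0<\beta\le\frac12$ | (3), and $\Phi(\mathcal S)$ has empty interior | $\mathrm{dist}(u_k,\mathcal S)\to0$ | $\gamma>1-\beta$ | $\gamma<1-\beta$ |
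| None, or $\beta>\frac12$ | (3) | $\mathrm{dist}(u_k,\mathcal S)\to0$ | $\gamma>\frac12$ | $\gamma<\frac12$ |

More generally, nonincreasing square-summable weights satisfy $k\lambda_k^2\to0$. Under (3) and without probing, they always give exact convergence to $\mathcal S$.

The failures are worst-case statements with designed costs and probing. They do not imply that the randomly probed simulations of [1] misbehave.

## VI. Conclusion

For contractive plants with measured state, H-SFO-RLS needs no persistent excitation if its weights decay fast enough to offset the growth of the estimate. Under the spectral condition and arbitrary bounded probing, the exact requirement is $k\lambda_k\to0$. For small step sizes, nonconvex costs and no probing, the critical exponent is $1/2$.

We have not settled the boundary case $\gamma=\max\{1/2,1-\beta\}$ for $\beta>0$. Nor have we determined whether convexity or random probing lowers the exponents of Theorem 2.

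## Appendix A. Preliminary Bounds

Contractivity gives, as in [1],
$$e_{k+1}\le\rho_fe_k+L_h\|\Delta u_{k+1}\|,\qquad \|\Delta x_{k+2}\|\le\rho_f\|\Delta x_{k+1}\|+G_u^f\|\Delta u_{k+1}\|. \tag{16}$$
Since $\mathcal U$ is compact, $e_k$ and $\Delta x_k$ are bounded. By convexity of the square,
$$(\rho_fs+t)^2\le\rho_fs^2+\frac{t^2}{1-\rho_f}. \tag{17}$$

Let $q_k\equiv1$ or $q_k=\tau_k$. In both cases $q_{k+j}\le(1+j)q_k$. Apply (17) to the second inequality in (16), unroll, and use $\sum_j(1+j)\rho_f^j<\infty$. This gives
$$\sum_{k=1}^{N+2}q_k\|\Delta x_k\|^2\le C\Big(1+\sum_{k=0}^Nq_k\|\Delta u_{k+1}\|^2\Big). \tag{18}$$

## Appendix B. Proof of Lemma 1

Write $\|z\|_Q^2:=z^\top Qz$, and set $V_k:=\|\hat h_k\|^2_{\Sigma_k^{-1}}$ and
$$\Sigma_k^+:=\Sigma_k-\Sigma_p=\big(\Sigma_{k-1}^{-1}+U_{k-1}^\top\Sigma_m^{-1}U_{k-1}\big)^{-1}.$$
The standard completion of squares for the Kalman update states that, for every $z$,
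$$\|z-\hat h_{k-1}\|^2_{\Sigma_{k-1}^{-1}}+\|\Delta x_k-U_{k-1}z\|^2_{\Sigma_m^{-1}}=\tilde\nu_k^2+\|z-\hat h_k\|^2_{(\Sigma_k^+)^{-1}}. \tag{19}$$

By induction, $\Sigma_k^+\preceq\Sigma_{k-1}\preceq\tau_{k-1}\Sigma_p$. Hence
$$\Sigma_k=\Sigma_k^++\Sigma_p\succeq\frac{\tau_k}{\tau_{k-1}}\Sigma_k^+ .$$
So $q_k\Sigma_k^{-1}\preceq q_{k-1}(\Sigma_k^+)^{-1}$ for both choices of $q$. Taking $z=0$ in (19) yields
$$q_kV_k+q_{k-1}\tilde\nu_k^2\le q_{k-1}V_{k-1}+q_{k-1}\|\Sigma_m^{-1}\|\,\|\Delta x_k\|^2 .$$
Sum over $k$ and use $q_{k-1}\le q_k\le2q_{k-1}$. This proves (8). It also proves (7), because $\|H_N\|^2\le\|\hat h_N\|^2\le\|\Sigma_p\|\tau_NV_N$.

For (9), write
$$H_k\Delta u_{k+1}=\Delta x_{k+2}-\nu_{k+2}-(H_{k+1}-H_k)\Delta u_{k+1}.$$
The innovation satisfies
$$\|\nu_{k+2}\|\le\|S_{k+2}\|^{1/2}\tilde\nu_{k+2}\le C\big(1+\sqrt{\tau_k}\|\Delta u_{k+1}\|\big)\tilde\nu_{k+2}.$$
Since $U_k\Sigma_kU_k^\top\preceq S_{k+1}$, we have $\|\Sigma_k^{1/2}U_k^\top S_{k+1}^{-1/2}\|\le1$. Therefore
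$$\|H_{k+1}-H_k\|\le\|K_{k+1}\nu_{k+1}\|\le\|\Sigma_k\|^{1/2}\tilde\nu_{k+1}\le C\sqrt{\tau_k}\,\tilde\nu_{k+1}.$$
These two estimates give (9). ∎

## Appendix C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\delta:=\Delta u_{k+1}$. The projection in (5) gives $\langle D(x_k,u_k)+\xi_k,\delta\rangle\le-\|\delta\|^2/\alpha$. Also $\|\nabla\Phi(u_k)-D(x_k,u_k)\|\le L_de_k$. By smoothness of $\Phi$,
$$\Phi(u_{k+1})\le\Phi(u_k)-\Big(\frac1\alpha-\frac{L_\Phi}2\Big)\|\delta\|^2+L_de_k\|\delta\|-\langle\xi_k,\delta\rangle .$$
From (16), (17) and Young's inequality,
$$e_{k+1}^2\le\rho_fe_k^2+\frac{L_h^2\|\delta\|^2}{1-\rho_f},\qquad e_k\|\delta\|\le\frac{(1-\rho_f)e_k^2}{2L_h}+\frac{L_h\|\delta\|^2}{2(1-\rho_f)} .$$
Thus (10) holds with $c$ the smaller of
$$\frac1\alpha-\frac{L_\Phi}2-\frac{\kappa L_h^2+L_dL_h/2}{1-\rho_f}\qquad\text{and}\qquad(1-\rho_f)\Big(\kappa-\frac{L_d}{2L_h}\Big).$$
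By (3), both are positive when $\kappa$ is slightly larger than $L_d/(2L_h)$. Boundedness of $W_k$ follows from Appendix A. ∎

*Proof of Lemma 3.* Part (i) follows from (7), since $\Delta x_k$ is bounded. For the other parts, let $q_k\equiv1$ or $q_k=\tau_k$, and define
$$A_N:=\sum_{k=0}^Nq_k\big(\|\Delta u_{k+1}\|^2+e_k^2\big),\qquad Q_N:=\sum_{k=0}^Nq_k\big(\lambda_k^2+\|\omega_k\|^2\big),$$
$$z_k:=\big(\|\Delta u_{k+1}\|^2+\|\Delta x_{k+2}\|^2+\tilde\nu_{k+1}^2+\tilde\nu_{k+2}^2\big)^{1/2}.$$

*Step 1 (effect of the correction).* By (8) and (18),
$$\sum_{k=0}^Nq_kz_k^2\le C(1+A_N). \tag{20}$$
Moreover, $|\langle b_k,\Delta u_{k+1}\rangle|\le\lambda_kG_y^J(\|H_k\Delta u_{k+1}\|+\Gamma\|\Delta u_{k+1}\|)$. With (9), this gives
$$|\langle\xi_k,\Delta u_{k+1}\rangle|\le C(\lambda_k+\|\omega_k\|)z_k+C\lambda_k\sqrt{\tau_k}\,z_k^2. \tag{21}$$

*Step 2 (weighted descent).* Since $q_k$ is nondecreasing, summation by parts gives
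$$\sum_{k=0}^Nq_k(W_k-W_{k+1})\le2q_N\sup_k|W_k| .$$
Multiply (10) by $q_k$ and sum. Then use (21), the Cauchy–Schwarz inequality and (20). For any fixed $k_1$,
$$cA_N\le Cq_N+C\sqrt{Q_N(1+A_N)}+C\sum_{k<k_1}q_k\sqrt{\tau_k}\,z_k^2+C\Big(\sup_{k\ge k_1}\lambda_k\sqrt{\tau_k}\Big)(1+A_N),$$
where $C$ depends on neither $N$ nor $k_1$.

*Step 3 (absorption).* Since $k\lambda_k^2\to0$, we can fix $k_1$ so that the last term is at most $\frac c2(1+A_N)$. The sum over $k<k_1$ is then a constant. Young's inequality gives
$$A_N\le C(q_N+Q_N).$$

For $q_k=\tau_k$, the right side is $O(B_N)$, because $\tau_k\lambda_k^2$ and $\omega_k$ are bounded. Now (7) and (18) give (ii). For $q_k\equiv1$, we obtain (iii). ∎

## Appendix D. Proof of Theorem 1(a)

Lemma 3(i) and $k\lambda_k\to0$ give $b_k\to0$. The rest is a small-gain argument as in [1], [2], with the equilibrium as reference trajectory.

Put $x^*:=h(u^*)$, $\epsilon_k^u:=\|u_k-u^*\|$ and $\epsilon_k^x:=\|x_k-x^*\|$. Let $\epsilon^u,\epsilon^x$ be their upper limits, which are finite. Since $\epsilon^x_{k+1}\le\rho_f\epsilon_k^x+G_u^f\epsilon_k^u$, we have $\epsilon^x\le\Gamma\epsilon^u$.

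*Step 1 (input recursion).* We have $u^*=\mathrm{proj}_{\mathcal U}(u^*-\alpha D(x^*,u^*))$. The map $u\mapsto u-\alpha\nabla_uJ(u,x^*)$ is Lipschitz with constant $(1-2\alpha\mu_J+\alpha^2L_{J,u}^2)^{1/2}$. Replacing $x^*$ by $x_k$ changes $\nabla_uJ$ by at most $L_{J,u}\epsilon_k^x$. Furthermore,
$$\|H_{\rm lin}(x_k,u_k)^\top\nabla_yJ(u_k,x_k)-\nabla h(u^*)^\top\nabla_yJ(u^*,x^*)\|\le(G_y^JC_h+L_hL_{J,y})(\epsilon_k^u+\epsilon_k^x).$$
With $\vartheta:=\alpha G_y^JC_h$, nonexpansiveness of the projection gives
$$\epsilon^u_{k+1}\le(M_{11}-\vartheta L_h)\epsilon_k^u+(\alpha C_2+\vartheta)\epsilon_k^x+\alpha\|b_k\|+\|\omega_k\|. \tag{22}$$
All coefficients are nonnegative.

*Step 2 (loop gain).* The Perron root of $M$ satisfies $\rho_f<\rho(M)<1$ and $(\rho(M)-M_{11})(\rho(M)-\rho_f)=\alpha C_2G_u^f$. Hence
$$M_{11}+\alpha C_2\Gamma\le\rho(M).$$

*Step 3 (limit).* If $L_h=\Gamma$, taking upper limits in (22) gives $\epsilon^u\le\rho(M)\epsilon^u+\bar\omega$. This is (12).

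In general, insert $\vartheta\epsilon_k^x\le\vartheta(L_h\epsilon_k^u+e_k)$ into (22) first. Then
$$\epsilon^u\le\rho(M)\epsilon^u+\vartheta\limsup e_k+\bar\omega .$$
By (5), $\limsup\|\Delta u_k\|\le\alpha\bar G+\bar\omega$. By (16), $\limsup e_k\le L_h(\alpha\bar G+\bar\omega)/(1-\rho_f)$. This proves (11). ∎

## Appendix E. Proof of Theorem 2(a)

Since $B_k\ge k$, condition (13) implies $k\lambda_k^2\to0$. Lemma 3(ii) and (13) then give $b_k\to0$. By (5),
$$R(u_k)\le\|\Delta u_{k+1}\|+\alpha L_de_k+\alpha\|\xi_k\|. \tag{23}$$

Put $\chi_k:=R(u_k)^2+e_k^2$. Combining (10), (23) and Young's inequality gives
$$W_{k+1}\le W_k-c'\chi_k+C'\|\xi_k\|^2, \tag{24}$$
where $c',C'>0$ depend only on $c,\alpha,L_d$. Averaging proves (14).

Because $R$ is continuous and $\mathcal U$ is compact, it remains to show that $\chi_k\to0$ in each of the two cases. In both, $\xi_k\to0$. In the square-summable case, the claim follows from Lemma 3(iii) and (23).

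In the second case we use a standard argument from stochastic approximation [12]. Suppose that $\liminf W_k<\limsup W_k$. The set $\Phi(\mathcal S)$ is compact with empty interior. So some interval $[\ell_1,\ell_2]$ with $\ell_1<\ell_2$ lies strictly between the two limits and misses $\Phi(\mathcal S)$.

There is $\chi^\circ>0$ such that $\chi_k\ge\chi^\circ$ whenever $W_k\in[\ell_1,\ell_2]$. Otherwise, compactness would produce a stationary point with value in that interval.

For large $k$, $C'\|\xi_k\|^2<\min\{c'\chi^\circ,\ell_2-\ell_1\}$. Then (24) shows that $W_k\le\ell_2$ implies $W_{k+1}\le\ell_2$. Since $W_k\le\ell_2$ infinitely often, this contradicts $\limsup W_k>\ell_2$. Hence $W_k$ converges, and (24) gives $\chi_k\to0$. ∎

## Appendix F. Proofs of Theorems 1(b) and 2(b)

Both constructions place a tiny move of one input just after a large move of the other. The estimator attributes the delayed response to the tiny move and learns a large, spurious sensitivity.

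### 1. Common setting

Let $u=(v,w)\in\mathcal U=[-1,1]^2$, $\alpha=1$ and
$$x_{k+1}=\Big(\frac{v_k}4,\ \frac{x_k^{(1)}}2,\ \frac{x_k^{(2)}}2+\frac{w_k}4\Big).$$
Then $\rho_f=\frac12$, $G_u^f=\frac14$, $C_h=0$ and $h(u)=(\frac v4,\frac v8,\frac v{16}+\frac w4)$. We take $L_h=\Gamma=\frac12$.

The first two states start at equilibrium, and we put $v_t:=v_0$ for $t<0$. For $k\ge1$, the deviation $E_k:=x_k-h(u_k)$ is
$$E_k=\Big(\frac{v_{k-1}-v_k}4,\ \frac{v_{k-2}-v_k}8,\ \frac{v_{k-3}-v_k}{16}+\frac{w_{k-1}-w_k}4\Big). \tag{25}$$

*Estimator.* Take $H_0=0$, $\Sigma_m=I$ and $\Sigma_0=\Sigma_p=\sigma I$. Every input increment below is parallel to a coordinate axis, so $\Sigma_k=\mathrm{diag}(P_k^v,P_k^w)\otimes I_3$.

Let $(\theta_k^v,\theta_k^w)$ be the second row of $H_k$, and note that $\Delta x_k^{(2)}=\Delta v_{k-2}/8$. If $\Delta u_{k-1}$ has the nonzero entry $\delta$ in coordinate $i\in\{v,w\}$, then (4) reads
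$$\theta_k^i=\pi\theta_{k-1}^i+(1-\pi)\frac{\Delta v_{k-2}}{8\delta},\qquad P_k^i=\pi P_{k-1}^i+\sigma,\qquad\pi=\frac1{1+P_{k-1}^i\delta^2}. \tag{26}$$
For a coordinate that did not move, $\theta^i$ is unchanged and $P^i$ grows by $\sigma$.

In all trajectories below, $\Delta v_{t-1}/\Delta v_t\in[0,1]$ whenever $\Delta v_t\ne0$. Thus $\theta_k^v\in[0,\frac18]$, and
$$m_k:=\tfrac18(1-\lambda_k)+\lambda_k\theta_k^v\in[0,\tfrac18].$$

*Cost.* We use $J(u,y)=\Phi(u)+\psi(u,y)$, where $\psi$ is a sum of bumps supported away from the graph of $h$. The steady-state cost is therefore $\Phi$. Balls are taken in the maximum norm of the coordinates $(u,y-h(u))$.

Given $r,\zeta>0$, there is $\eta=\eta(r,\zeta)\in(0,r]$ with the following property. At any center, any $(u,y)$-gradient of norm at most $2\eta$ is realized by a smooth bump supported in the open ball of radius $r$, with value, gradient and Hessian bounded by $\zeta$. To obtain it, multiply an affine function vanishing at the center by a translate of a fixed cutoff.

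If $\nabla_y\psi=(0,-\eta,0)$ at $(u_k,x_k)$, then the total direction in (5) is
$$D(x_k,u_k)+b_k=\nabla\Phi(u_k)+\nabla_u\psi(u_k,x_k)-\eta\,(m_k,\ \lambda_k\theta_k^w). \tag{27}$$
Where $\nabla\psi=0$, the direction is $\nabla\Phi(u_k)$, whatever the weight and the estimate.

*Loops.* For $a>0$, an $(a,\varepsilon)$-loop is the sequence of increments
$$(-a,0),\quad(0,-\varepsilon),\quad(a,0),\quad(0,\varepsilon).$$

**Lemma 4.** Fix $t_0$, let $k$ be large enough in terms of $t_0$, and put $\varepsilon=1/(k\sqrt{2\sigma})$. Suppose the input performs consecutive $(a,\varepsilon)$-loops from time $t_0$ until at least time $k/2$, and $w$ makes no other move between times $t_0$ and $k-1$. Then
$$\theta_k^w\ge\frac{ak\sqrt\sigma}{1200}-|\theta^w_{t_0+1}|.$$

*Proof.* For $t<k$ we have $P_t^w\le\sigma k$. Hence, for $t_0<t<k$,
$$P_{t+1}^w\ge P_t^w-(P_t^w\varepsilon)^2+\sigma\ge P_t^w+\sigma/2 .$$
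For large $k$, it follows that $P_t^w\ge\sigma k/10$ on $[k/4,k/2]$. This interval contains at least $k/10$ moves of $w$, each with $\pi\le(1+\frac1{20k})^{-1}$. By Bernoulli's inequality, the product of their factors $\pi$ is at most $200/201$.

Every move of $w$ in a loop has the same target $a/(8\varepsilon)$ in (26). Thus $\theta_k^w\ge a/(1608\,\varepsilon)-|\theta_{t_0+1}^w|$, which implies the claim. ∎

The value $\theta^w_{t_0+1}$ is determined by the inputs up to time $t_0$, so it does not depend on the later choice of $k$. From now on, $\zeta:=10^{-3}$.

### 2. Proof of Theorem 1(b)

*Step 1 (the instance).* Let $\Phi(u)=\frac12\|u\|^2$, $u_0=0$, $x_0=0$ and $a=\omega^\circ/2$. Let $\psi$ be a single bump of radius $a/8$ centered at $(u,y)=((a,0),0)$. At the center, set $\nabla_u\psi=0$ and $\nabla_y\psi=(0,-\eta,0)$, where $\eta=\eta(a/8,\zeta)$. The center has $E^{(1)}=-a/4$, so the ball misses the graph of $h$, and $u^*=0$.

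Assumption 2 holds with $\mu_J=1-\zeta$, $L_{J,u}=1+\zeta$ and $L_{J,y}=\zeta$. Entrywise,
$$M\le\begin{bmatrix}0.07&1.01\\0.25&0.5\end{bmatrix},$$
so $\rho(M)<0.9$. As $C_h=0$, the right side of (11) is at most $10\,\omega^\circ$ when $\|\omega_t\|\le\omega^\circ$.

Choose $\ell>0$ such that $k\lambda_k\ge\ell$ infinitely often, and $\sigma$ such that $\eta\ell a\sqrt\sigma\ge2400$. If $\limsup k\lambda_k=\infty$, we can take $\sigma=1$.

*Step 2 (one stage).* Outside the ball, $u_{t+1}=\mathrm{proj}_{\mathcal U}(\omega_t)$, so the probing prescribes the input. Suppose $u_{t_0}=0$. Choose a large $k$ with $k\lambda_k\ge\ell$ and $\varepsilon=1/(k\sqrt{2\sigma})\le a$.

Perform complete $(a,\varepsilon)$-loops until a time in $[k-8,k-5]$. Rest at the origin through time $k-1$, and set $u_k=(a,0)$. Then $x_k=0$, so the trajectory is at the center of the bump. By Lemma 4, $\eta\lambda_k\theta_k^w\ge1$ if $k$ is large enough.

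Put $\omega_k=(a-\eta m_k,0)$. By (27), $u_{k+1}=(a,1)$. Next prescribe $u_{k+2}=(a,0)$ and $u_{k+3}=0$, and start a new stage.

*Step 3 (verification).* At every time other than the selected times $k$, either $v\le0$ or $E^{(1)}=0$. The trajectory is therefore outside the ball, as assumed. All probing values have norm at most $\sqrt2\,a\le\omega^\circ$.

Successive long runs of loops are separated by at most $11$ increments. Hence any $20$ consecutive increments include nonzero moves along both axes, which is (6). Finally, $\|u_{k+1}-u^*\|\ge1$ in every stage. ∎

### 3. Proof of Theorem 2(b)

*Step 1 (the steady-state cost).* Here the cost, rather than the probing, produces the large moves. For $j\ge1$, put $s_j=-2^{-j}$ and $g_j=s_{j+1}-s_j$. Let $Z=\{0\}\cup\{s_j:j\ge1\}$ and
$$\Phi(u)=\frac{w^2}2-\int_0^v\mathrm{dist}(s,Z)\,ds .$$
Then $L_\Phi=1$, and $\mathcal S=(Z\cup\{1\})\times\{0\}$ is countable.

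For $v\le0$, an unperturbed step maps $(v,w)$ to $(v+\mathrm{dist}(v,Z),0)$. This has two consequences:

- From $v=s_j+g_j2^{-N}$, the offset from $s_j$ doubles at each step, and $v$ reaches $s_{j+1}$ after exactly $N$ steps. The last increment is $g_j/2$.
- From $v\in[s_j-g_j,s_j]$, one step returns the input to $(s_j,0)$. Probing can therefore generate small loops based at $(s_j,0)$.

Set $\sigma=1$, $r_j=g_j/1000$ and $\eta_j=\eta(r_j,\zeta2^{-j}/3)$. Stage $j$ starts at a time $t_j$ with $u=(s_j,0)$ and $E=(0,0,\frac14)$. We take $t_1=0$ and choose $u_0,x_0$ accordingly.

Each stage selects a large time $k$ and installs at most three bumps of radius $r_j$. We first define the trajectory, letting each bump act only at its designated time. Step 4 justifies this.

*Step 2 (inflating the estimate).* By (15), at least one of the following cases applies. We use the same case in all stages.

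*Case A: $\limsup\lambda_k\sqrt k=\infty$.* Use no probing. At the point visited at time $t_j$, install a bump with
$$\nabla_y\psi=0,\qquad\nabla_u\psi=-(g_j2^{-N},0),\qquad N=k-t_j-3.$$
Then $v$ reaches $s_{j+1}$ at time $k-2$. At the point visited then, install a bump with $\nabla_y\psi=0$ and $\nabla_u\psi=-(0,k^{-1/2})$. Both gradients have norm at most $\eta_j$ for large $k$.

It follows that $u_{k-1}=(s_{j+1},k^{-1/2})$ and $u_k=(s_{j+1},0)$. Since $w$ was at rest from $t_j$ to $k-2$, we have $P^w_{k-1}\ge k/2$ for large $k$. Thus $1-\pi\ge\frac13$ in (26), and
$$\theta_k^w\ge\frac{g_j\sqrt k}{48}-|\theta^w_{t_j+1}| .$$

*Case B: $\limsup\lambda_kk\Omega_k=\infty$.* Take $k$ along a subsequence on which $\lambda_kk\Omega_k\to\infty$, and put $a=\frac12\min\{\Omega_k,r_j\}$. Since $\Omega_k\le\Omega_0$, we have $\lambda_kka\to\infty$. In particular, $\varepsilon=1/(k\sqrt2)\le a$ and $\Omega_k\ge1/k$ for large $k$.

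Use the probing to perform complete $(a,\varepsilon)$-loops from $t_j$ until a time $t\in[k/2,k/2+4]$. Then apply $\omega_t=(g_j2^{-N},0)$ with $N=k-t-3$, and no further probing in this stage.

For large $k$, all these probing values have norm at most $\min\{\Omega_k,r_j\}$. They respect the envelope because $\Omega$ is nonincreasing, and they vanish as $j\to\infty$. Again $v$ reaches $s_{j+1}$ at time $k-2$, and $u_k=(s_{j+1},0)$. Lemma 4 gives
$$\theta_k^w\ge\frac{ak}{1200}-|\theta^w_{t_j+1}| .$$

In both cases, $\eta_j$ and $\theta^w_{t_j+1}$ do not depend on $k$. We can therefore choose $k$ so that $\eta_j\lambda_k\theta_k^w\ge1$.

*Step 3 (the burst).* At the point visited at time $k$, install a bump with $\nabla_y\psi=(0,-\eta_j,0)$ and $\nabla_u\psi=(\eta_jm_k,0)$. By (27), $u_{k+1}=(s_{j+1},1)$, which is at distance $1$ from $\mathcal S$. Then $u_{k+2}=(s_{j+1},0)$ and $E_{k+2}=(0,0,\frac14)$. Put $t_{j+1}=k+2$.

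*Step 4 (the bumps do not interfere).* The five points visited at times $k-2,\dots,k+2$ have $v=s_{j+1}$. By (25),
$$E^{(1)}_{k-2}=-\frac{g_j}8,\qquad \big(E^{(1)}_{k-1},E^{(2)}_{k-1}\big)=\Big(0,-\frac{g_j}{16}\Big),\qquad E_k=\Big(0,0,\frac{w_{k-1}}4-\frac{g_j}{32}\Big),$$
$$E_{k+1}=(0,0,-\tfrac14),\qquad E_{k+2}=(0,0,\tfrac14),$$
where $0\le w_{k-1}\le r_j$. These points are at least $g_j/64$ from each other and from $\{E=0\}$.

Every other visited point with $|v-s_{j+1}|\le r_j$ belongs to the loops or to the initial doubling steps of stage $j+1$. By (25), it satisfies $\|E\|_\infty\le r_j$. The same reasoning isolates the initial point.

Since $2r_j<g_j/64$, each bump's ball misses the graph of $h$ and is visited only at its designated time. By induction on time, Algorithm 1 generates the trajectory described.

*Step 5 (regularity).* The $C^2$ bounds of the bumps sum to at most $\zeta$. Hence $\psi$ is $C^2$, with gradient and Hessian bounded by $\zeta$, and Assumption 2.1 holds. We may take $L_d=\frac32\zeta$. The left side of (3) is then $\frac12+\frac32\zeta<1$. ∎
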